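# No Constant Approximation for Inequity in Planar Facility Location Games with Four or More Facilities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study randomized mechanisms that place $k$ facilities in Euclidean space of dimension at least two so as to minimize the maximum group effect. For every fixed $k\ge4$, no mechanism that is strategyproof in expectation has a constant approximation ratio. For the weighted maximum group cost with $n$ agents, three groups and weights depending on $n$, we prove a lower bound of $\Omega(\sqrt n)$ for $k\ge4$ and of $\Omega(n)$ for $k\ge7$. For the maximum total and maximum average group costs with suitably chosen group sizes, the same bounds hold with the number of groups in place of $n$. For $k\ge4$ and $1<p<\infty$, the best ratio for the unweighted $L_p$ cost also tends to infinity with $n$. The proofs show that strategyproofness forces a mechanism to add up the claims of agents who share a location, even when the objective counts them only once.

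## 1 Introduction

In a facility location game, a planner places facilities using locations reported by agents who each want a facility nearby. When the agents belong to different communities, a natural goal is to minimize the burden on the worst-off community (Marsh and Schilling, 1994). Guo and Zhou (2026) study a weighted form of this goal, the *maximum group effect*, and give deterministic mechanisms for one and two facilities on the line. They leave two directions open: using randomization to handle more facilities, and moving to higher dimensions.

Earlier results give reasons for optimism about each direction. On the line, randomization achieves ratio $2$ for the maximum cost with any number of facilities (Fotakis and Tzamos, 2016). With one facility, constant ratios are available in every dimension (Hastings, 2026).

In this paper, we show that **no constant ratio is possible with four or more facilities in the plane**. The bounds apply to all randomized strategyproof mechanisms. A mechanism may know the groups and weights, treat agents unequally, and place facilities anywhere.

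### 1.1 Related Work

Approximate mechanism design for facility location was initiated by Procaccia and Tennenholtz (2009); see Chan et al. (2021) for a survey. Zhou et al. (2022) studied the maximum total and average group costs. Feigenbaum et al. (2017) studied $L_p$ costs with one facility.

For deterministic mechanisms, Fotakis and Tzamos (2014) rule out bounded ratios for anonymous mechanisms with $k\ge3$ on the line, and for two facilities on a star. Randomization does much better for the social cost. The Proportional mechanism of Lu et al. (2010) has ratio $4$ for two facilities in any metric space. Aziz et al. (2026) and Jia (2026) obtain constant ratios for three facilities on the line.

The published randomized lower bounds that we know of in our model are constants. They include $3/2$ for the maximum cost (Procaccia and Tennenholtz, 2009) and $(1+\sqrt2)/2$ for the two-facility social cost (Ma and Peng, 2026). For the single-facility maximum cost in $\mathbb R^d$, Gomes et al. (2026) and Nguyen et al. (2026) prove larger constants, approaching $2$ in the latter work. Fotakis and Tzamos (2016) obtain an unbounded lower bound when an agent's cost is exponential in her distance. Here her cost is the distance itself.

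We borrow two standard ideas. The joint deviation of agents at one location is due to Lu et al. (2010). Using distant agents to occupy facilities appears in Fotakis and Tzamos (2014) and Jia (2026).

**Roadmap.** Section 2 gives the model and the results. Section 3 extracts a rule for one facility from a $k$-facility mechanism and analyzes that rule. Section 4 derives the lower bounds. The appendix proves the reduction used in Section 3.

## 2 Model and Contributions

### 2.1 Facility Location Games

Throughout, $d\ge2$ and $|\cdot|$ is the Euclidean norm. Each agent $i\in[n]$ has a private location $x_i\in\mathbb R^d$. The nonempty groups $G_1,\dots,G_m\subseteq[n]$ and their weights $w_1,\dots,w_m>0$ are public. A randomized mechanism $f$ maps a profile $x$ to a random list $f(x)$ of $k$ points in $\mathbb R^d$. For a finite collection $Y$ of points, let $c(Y,z)=\min_{y\in Y}|z-y|$.

**Definition 1 (Strategyproofness).** A mechanism $f$ is strategyproof if, for all $x$, $i$ and $x_i'$,
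$$\mathbb E\,c(f(x),x_i)\le \mathbb E\,c(f(x_i',x_{-i}),x_i).$$

**Observation 1 (Lu et al., 2010).** Under a strategyproof mechanism, if several agents reporting $z$ change their reports, the expected distance from $z$ to the facilities does not decrease.

To see this, change the reports one at a time and apply Definition 1 at each step.

### 2.2 Maximum Group Effect

Following Guo and Zhou (2026), the objective is $\mathrm{mge}(x,Y)=\max_jE_j$, in one of two forms:

- **Weighted Total Group Cost (wTGC):** $E_j=w_j\sum_{i\in G_j}c(Y,x_i)$.
- **Weighted Maximum Group Cost (wMGC):** $E_j=w_j\max_{i\in G_j}c(Y,x_i)$.

The maximum total group cost (mtgc) is wTGC with $w_j=1$. The maximum average group cost (magc) is wTGC with $w_j=1/|G_j|$. We also consider the $L_p$ cost $(\sum_i c(Y,x_i)^p)^{1/p}$.

**Definition 2 (Approximation Ratio).** A mechanism is $\rho$-approximate if, on every profile, its expected objective value is at most $\rho$ times the optimum with $k$ facilities.

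For comparison, ratio $2$ is easy with one facility in any dimension. Choose a group maximizing $w_j|G_j|$ for wTGC, or $w_j$ for wMGC, and call this maximum $W$. Place the facility at a uniformly random member $i$ of that group. If $y^*$ is optimal, the expected objective is at most $\mathrm{OPT}+W\,\mathbb E|x_i-y^*|\le2\,\mathrm{OPT}$.

### 2.3 Our Contribution

**Polynomial Lower Bounds with a Fixed Number of Facilities.** Table 1 lists our results. The weights or group sizes in the hard instances depend on $n$ or $m$. They come from a limiting argument, and we do not bound their magnitude.

| Objective | Instances | $k\ge4$ | $k\ge7$ |
|---|---|---|---|
| wMGC | three groups, suitable weights | $\Omega(\sqrt n)$ | $\Omega(n)$ |
| wTGC | singleton groups, suitable weights | $\Omega(\sqrt n)$ | $\Omega(n)$ |
| mtgc, magc | $m$ disjoint groups of suitable sizes | $\Omega(\sqrt m)$ | $\Omega(m)$ |
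| $L_p$, $1<p<\infty$ | no groups or weights | tends to $\infty$ with $n$ | tends to $\infty$ with $n$ |

*Table 1: Lower bounds for randomized strategyproof mechanisms in $\mathbb R^d$, $d\ge2$, with $k$ fixed.*

**Strategyproofness Forces Claims to Add Up.** Very heavy agents fix some facilities in place, and distant agents occupy all but one of the others. A crowd at a small distance $r$ from a fixed facility then receives the last facility with probability about $Kr$, for some rate $K$.

We prove that, in the plane, this rate is essentially superadditive: the rate of a crowd is at least the sum of the rates of its parts, up to an arbitrarily small loss. A good approximation needs a substantial rate for each individual. It also needs a small rate for the whole crowd, which the objective counts only once. These two requirements conflict.

## 3 Single-Facility Limit Analysis

We identify $\mathbb R^2$ with the first two coordinates of $\mathbb R^d$ and write $e_1=(1,0)$. For a list $x$ of points, $\|x\|_p$ denotes the $\ell_p$ norm of $(|x_i|)_i$.

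We use a generalized limit $\operatorname{LIM}_t$ as $t\to-\infty$ (Banach, 1932, Chapter II). This is a linear functional on bounded real functions defined for all sufficiently negative $t$. Its value lies between the lower and upper limits, and it is invariant under every real shift of $t$. In particular, it preserves linear inequalities. No measurability is required.

### 3.1 Reduction to One Facility

Fix $\rho>0$, $p\in(1,\infty]$ and $N\ge1$. Let $P\subset\mathbb R^2$ be a finite set containing $0$, specified below. For a large number $L$, the *test population* has $n=N+k$ agents:

- $|P|$ *anchors*, of weight $L$;
- $N$ *residents*, of weight $1$;
- $k-|P|$ *scouts*, of weight $1/L$, numbered from $0$.

Write $w_i$ for the weight of agent $i$. A mechanism for this population is **$(\rho,p)$-good** if it is strategyproof and
$$w_i\,\mathbb E\,c(f(x),x_i)\le\rho\,\big\|(w_j\,c(Y,x_j))_j\big\|_p \tag{1}$$
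for every profile $x$, agent $i$, and set $Y\ni0$ of at most $k$ points. If the three kinds of agents form three groups, every strategyproof $\rho$-approximate mechanism for wMGC is $(\rho,\infty)$-good.

Anchors and scouts have *home* locations. The anchors' homes are the points of $P$, and scout $j\ge1$ has home $jL^2e_1$. We use two layouts.

- **Layout I ($k\ge4$).** Here $P=\{0,4\rho e_1\}$, and scout $0$ has home $-Le_1$.
- **Layout II ($k\ge7$).** Here $P=\{0,(-4,0),(2,2\sqrt3),(2,-2\sqrt3)\}$, and scout $0$ has home $0$.

When these agents are at home, the anchors and the scouts $j\ge1$ need $k-1$ facilities. We describe the remaining facility by a measure on $D=\mathbb R^d\setminus P$. An agent at $z$ saves
$$T_z(y)=\big(c(P,z)-|z-y|\big)_+$$
when a facility at $y$ is added to $P$.

**Definition 3 (Limit Rule).** A limit rule $\nu$ on a set $R$ of residents assigns to every $x\in(\mathbb R^d)^R$ a Borel measure $\nu_x$ on $D$ of mass at most $1$. The *savings* $\sigma_x(z)=\int T_z\,d\nu_x$ must satisfy the following conditions.

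- **(A1)** For all $x$, $i$ and $x_i'$, we have $\sigma_x(x_i)\ge\sigma_{(x_i',x_{-i})}(x_i)$.
- **(A2)** Let $X\subset D$ with $1\le|X|\le k-|P|$, and let $z$ satisfy $c(X,z)\ge c(P,z)$. There is a constant $C$ with the following property for every $\varepsilon>0$. If every point of $X$ is reported in $x$ and all reports outside $X$ have norm at most $\varepsilon$, then $\sigma_x(z)\le C\varepsilon$.
- **(A3)** In Layout I,
$$\nu_x(D)\le\rho\|x\|_p,\qquad c(P,x_i)-\sigma_x(x_i)\le\rho\,(1+\|x_{-i}\|_p).$$
In Layout II, $\nu_x$ is unchanged by permuting the reports, and
$$c(P,x_i)-\sigma_x(x_i)\le\rho\,\|(x_j:x_j\ne x_i)\|_p .$$

As in Observation 1, (A1) extends to joint deviations by residents at one location.

**Proposition 1.** If $(\rho,p)$-good mechanisms exist for arbitrarily large $L$, then there is a limit rule on all $N$ residents.

The proof is in the appendix. The main point is (A2), which comes from the scouts. If some scouts move to $z$, enough facilities are released to serve all of $X$, and almost nothing is left for $z$. By strategyproofness, $z$ cannot be served better when these scouts report their homes.

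We also need a way to remove residents. For $B\subsetneq R$ and a unit vector $\omega$, define a rule $\nu^{B,\omega}$ on $R\setminus B$ by
$$\int g\,d\nu^{B,\omega}_x=\operatorname{LIM}_t\int g\,d\nu_{(x,\;B\text{ at }e^t\omega)}\qquad(g\in C_0(D)).$$
Here $C_0(D)$ consists of the continuous functions that vanish on $P$ and at infinity. It contains every $T_z$.

**Lemma 1.** If $\nu$ is a limit rule, then so is $\nu^{B,\omega}$.

*Proof.* The right side is a positive linear functional of norm at most $1$. By the Riesz representation theorem, it defines a measure of mass at most $1$.

Conditions (A1)–(A3) are linear relations between integrals of functions in $C_0(D)$. Condition (A1) and permutation invariance hold for every $t$. Condition (A2) holds with the same constant once $e^t\le\varepsilon$. The residents in $B$ add at most $\rho Ne^t$ to the bounds in (A3). Applying $\operatorname{LIM}_t$ proves the claim. ∎

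### 3.2 Where the Facility Can Be Placed

Fix $\theta\in(0,1/2]$, and let
$$u=(\cos\theta,\sin\theta),\qquad v=(\cos\theta,-\sin\theta).$$
Given a limit rule on $R$, define a *crowd* $S$ and a radius $r_0$ as follows.

- In Layout I, $S=R$ and $r_0=2\rho$.
- In Layout II, one resident, the *rival*, reports a point $q\in\{q_1,q_2\}$, where $q_1=-e_1$ and $q_2=-2e_1$. The other residents form $S$, and $r_0=1$.

A *ray point* is a point $ru$ or $rv$ with $0<r\le r_0$. Every ray point $a$ has $c(P,a)=|a|$. In Layout II we also have $c(P,q)=|q|\ge1$ and $T_a(q)=T_q(a)=0$.

If all members of $S$ report ray points, then
$$\nu_x(\{x_i:i\in S\})\le\rho\,\|x_S\|_p. \tag{2}$$
In Layout I this is part of (A3). In Layout II, the left side multiplied by $|q|$ is at most $|q|-\sigma_x(q)$, so (2) follows from (A3) for the rival.

The mechanism was allowed to place facilities anywhere. The next lemma shows that this freedom disappears on the profiles we need.

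**Lemma 2.** The measure $\nu_x$ is concentrated on the reported points in each of these cases:

1. The crowd reports exactly two ray points, $a=ru$ and $b=r'v$.
2. In Layout II, the crowd reports a single point $a\in\mathbb R^2\setminus(P\cup\{q\})$.

*Proof.* Let $X$ be the set of reported points, so $|X|\le k-|P|$. Let $H$ be the convex hull of $P\cup X$. Take a Delaunay triangulation of $P\cup X$. This is a triangulation of $H$ with vertex set $P\cup X$ in which no open circumdisk contains a point of $P\cup X$ (de Berg et al., 2008, Chapter 9).

**Every edge of $H$ contains a point of $P$, and every triangle has a vertex in $P$.** In Layout I, $H$ is the quadrilateral with consecutive vertices $0,a,4\rho e_1,b$, and $|X|=2$. In Layout II, at most one point of $X$ is outside the interior of the convex hull of $P$, which proves the claim about edges. The only possible triangle without a vertex in $P$ is $abq$. Its interior contains $0$, so it is not a Delaunay triangle.

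**Every $y\in D\setminus X$ lies in an open ball that avoids $P\cup X$ and has a point of $P$ on its boundary.** If $y\in H$, then $y$ lies in a closed triangle and is not a vertex. Take the ball with the center and radius of that triangle's circumcircle.

If $y\notin H$, there are $o\in P$ and a unit vector $\xi$ such that $\langle y-o,\xi\rangle>0$ and $\langle y'-o,\xi\rangle\le0$ for all $y'\in H$. For $y\in\mathbb R^2$, use the outer normal of an edge that separates $y$ from $H$. Otherwise, use the direction of the component of $y$ orthogonal to $\mathbb R^2$. For large $M$, the ball with center $o+M\xi$ and radius $M$ is as required.

The center $z$ of such a ball satisfies $c(X,z)\ge c(P,z)$. Applying (A2) with $\varepsilon\to0$ gives $\sigma_x(z)=0$. Since $T_z>0$ on the ball, the ball has measure zero. Countably many of these balls cover $D\setminus X$. ∎

### 3.3 Splitting a Crowd

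For $\omega\in\{u,v\}$, consider the quantity
$$\sup_{0<r\le r_0}\frac{\sigma_{(S\text{ at }r\omega)}(r\omega)}{r^2}. \tag{3}$$
In Layout I, the **rate** $K(\nu,\omega)$ is (3). In Layout II, it is the sum of (3) over the two positions $q_1,q_2$ of the rival.

The following lemma is the core of the paper.

**Lemma 3.** If the crowd of a limit rule $\nu$ is partitioned into nonempty sets $A$ and $B$, then for both $\omega\in\{u,v\}$,
$$K(\nu,\omega)\ge(1-2\sin\theta)\,\big[K(\nu^{B,v},u)+K(\nu^{A,u},v)\big].$$

*Proof.* In Layout II, we prove the inequality for each fixed $q$ and then add the two inequalities. We may therefore take $K$ to mean (3). A facility at $q$ saves nothing at a ray point.

For $s,t\le\ln r_0$, let $A$ report $e^su$ and let $B$ report $e^tv$. Write the masses of these two points as $e^s\alpha(s,t)$ and $e^t\beta(s,t)$. By Lemma 2, the savings at $e^su$, divided by $e^{2s}$, equal
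$$V(s,t)=\alpha(s,t)+\lambda(s-t)\,\beta(s,t),\qquad\text{where }\ \lambda(\tau)=e^{-\tau}\big(1-|u-e^{-\tau}v|\big)_+ .$$
Likewise, the savings at $e^tv$, divided by $e^{2t}$, equal $\beta(s,t)+\lambda(t-s)\,\alpha(s,t)$.

For $\gamma>0$, the distance $|u-\gamma v|$ is at least $\max\{1-\gamma,\sin2\theta\}$. It decreases in $\gamma$ for $\gamma\le\cos2\theta$, and $\cos2\theta>1/e$. Hence $\lambda$ is nonincreasing on $[1,\infty)$, and
$$\lambda(0)=1-2\sin\theta,\qquad \lambda(\tau)\le e^{-2\tau},\qquad \lambda(\tau)\lambda(-\tau-h)\le e^h(1-\sin2\theta)^2. \tag{4}$$

**Incentive Constraints.** Let $h>0$ be small and put $\eta=(e^h-1)^2$, so that $e^h(2-e^h)=1-\eta$. Neither $A$ nor $B$ gains by multiplying its report by $e^h$. Thus, whenever all reports involved are ray points,
$$(1-\eta)\,\alpha(s+h,t)+\lambda(s-t)\,\beta(s+h,t)\le\alpha(s,t)+\lambda(s-t)\,\beta(s,t), \tag{5}$$
$$(1-\eta)\,\beta(s,t+h)+\lambda(t-s)\,\alpha(s,t+h)\le\beta(s,t)+\lambda(t-s)\,\alpha(s,t). \tag{6}$$

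For $s\ge t+1$, inequality (5) and the monotonicity of $\lambda$ give $(1-\eta)V(s+h,t)\le V(s,t)$. Divide an interval into steps of length $h$ and let $h\to0$. Since $\eta=O(h^2)$, we obtain that
$$V(s,t)\text{ is nonincreasing in }s\text{ for }t+1\le s\le\ln r_0. \tag{7}$$

**Averaging over Scales.** By (2), both $\alpha(t+\tau,t)$ and $\beta(t+\tau,t)$ are at most $\rho Ne^{|\tau|}$. We can therefore define
$$\bar\alpha(\tau)=\operatorname{LIM}_t\alpha(t+\tau,t),\qquad\bar\beta(\tau)=\operatorname{LIM}_t\beta(t+\tau,t).$$
Let $\Delta_\alpha=\bar\alpha(\tau+h)-\bar\alpha(\tau)$ and $\Delta_\beta=\bar\beta(\tau+h)-\bar\beta(\tau)$. Apply $\operatorname{LIM}_t$ to (5) with $s=t+\tau$, and to (6) with $s=t+\tau+h$. Shift invariance gives
$$\Delta_\alpha+\lambda(\tau)\Delta_\beta\le\eta\,\bar\alpha(\tau+h),\qquad-\Delta_\beta-\lambda(-\tau-h)\Delta_\alpha\le\eta\,\bar\beta(\tau).$$
Adding $\lambda(\tau)$ times the second inequality to the first yields
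$$\big(1-\lambda(\tau)\lambda(-\tau-h)\big)\Delta_\alpha\le O(h^2),$$
uniformly for $\tau$ in any bounded interval.

By (4), the coefficient of $\Delta_\alpha$ is at least $\sin2\theta$ for small $h$. Hence $\Delta_\alpha\le O(h^2)$. Summing over steps and letting $h\to0$ shows that $\bar\alpha$ is nonincreasing.

**Separating the Parts.** Fix $s_0\le\ln r_0$ and $\tau\ge1$. By (7), $V(t+\tau,t)\ge V(s_0,t)$ for all sufficiently negative $t$. Therefore
$$\bar\alpha(0)\ge\bar\alpha(\tau)\ge\operatorname{LIM}_tV(s_0,t)-\lambda(\tau)\bar\beta(\tau)\ge\operatorname{LIM}_tV(s_0,t)-\rho Ne^{-\tau}.$$
By definition, $\operatorname{LIM}_tV(s_0,t)$ is the ratio in (3) for the rule $\nu^{B,v}$ at the point $e^{s_0}u$. Letting $\tau\to\infty$ and taking the supremum over $s_0$ gives $\bar\alpha(0)\ge K(\nu^{B,v},u)$. Exchanging the roles of $A$ and $B$ gives $\bar\beta(0)\ge K(\nu^{A,u},v)$.

**Joining the Parts.** If the whole crowd is at $e^tu$, the members of $B$ cannot gain by reporting $e^tv$. Hence
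$$K(\nu,u)\ge V(t,t)\ge\lambda(0)\big(\alpha(t,t)+\beta(t,t)\big).$$
Applying $\operatorname{LIM}_t$ proves the lemma for $\omega=u$. For $\omega=v$, place the crowd at $e^tv$ and let $A$ deviate to $e^tu$. ∎

Lemmas 1 and 3 give the following by induction on $|S|$.

**Corollary 1.** Suppose every limit rule with $|S|=1$ has rate at least $\kappa$ on both rays. Then every limit rule with a nonempty crowd has rate at least $(1-2\sin\theta)^{|S|-1}\,|S|\,\kappa$ on both rays.

## 4 Multi-Facility Lower Bounds

### 4.1 Weighted Maximum Group Cost

We first use Layout I, in which the crowd competes with scout $0$ for the last facility.

**Theorem 1.** Let $d\ge2$, $k\ge4$, $n>k$ and $0<\rho<\frac12\sqrt{n-k}$. Consider three disjoint groups of sizes $2,\ n-k,\ k-2$ with weights $L,\ 1,\ 1/L$. For all sufficiently large $L$, no randomized strategyproof mechanism is $\rho$-approximate for wMGC.

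More generally, let $p\in(1,\infty]$ and $0<\rho<\frac12(n-k)^{(1-1/p)/2}$. For all sufficiently large $L$, this population has no $(\rho,p)$-good mechanism.

*Proof.* Let $N=n-k$, and suppose good mechanisms exist for arbitrarily large $L$. Proposition 1 gives a limit rule $\nu$ in Layout I with $|S|=N$.

**One Resident.** In any limit rule with one resident, place her at $2\rho\,\omega$. By (A3), her savings are at least $2\rho-\rho=\rho$. Her rate is therefore at least $1/(4\rho)$.

**The Whole Crowd.** When all $N$ residents report $r\omega$, the total mass is at most $\rho N^{1/p}r$ by (A3). A facility saves at most $r$ at that point, so $K(\nu,\omega)\le\rho N^{1/p}$.

Corollary 1 now gives
$$(1-2\sin\theta)^{N-1}\frac N{4\rho}\le\rho N^{1/p}.$$
Letting $\theta\to0$ yields $4\rho^2\ge N^{1-1/p}$, a contradiction. ∎

The square root arises because $\rho$ enters both estimates. In Layout II, a single resident competes with a rival of her own weight. This gives her a rate bounded below independently of $\rho$.

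**Lemma 4.** There is an absolute constant $\kappa_0>0$ such that every limit rule in Layout II with $|S|=1$ has rate at least $\kappa_0$ on both rays, for every $\theta\in(0,1/2]$.

*Proof.* For $q\in\{q_1,q_2\}$ and $a\in\mathbb R^2\setminus(P\cup\{q\})$, let $\pi(a,q)$ be the mass at $a$ when the reports are $a$ and $q$. By Lemma 2, all other mass is at $q$. By (A3), it does not matter which resident makes which report.

**A Starting Point.** If both residents report $q_1$, then (A3) gives savings $1$ at $q_1$. This forces mass $1$ at $q_1$. A resident at $q_2$ facing a report $q_1$ can thus obtain savings $T_{q_2}(q_1)=1$ by reporting $q_1$. Hence
$$2\,\pi(q_2,q_1)+\pi(q_1,q_2)\ge1.$$
We can therefore write $\{q_1,q_2\}=\{q,q'\}$ with $\pi(q',q)\ge1/3$.

**Moving Around the Rival.** Let
$$U=\{a\in\mathbb R^2\setminus P:\ |a-q|>c(P,a)\}.$$
For $a\in U$ we have $T_a(q)=0$. So (A1) gives, for every $a'\in\mathbb R^2\setminus(P\cup\{q\})$,
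$$\pi(a,q)\,c(P,a)\ge\pi(a',q)\,T_a(a'). \tag{8}$$

The point $q$ is interior to the convex hull of $P$. Its planar Voronoi cell $\{a\in\mathbb R^2:|a-q|\le c(P,a)\}$ is therefore compact and convex. The set $U$ is the plane with this cell and finitely many points removed, so it is path-connected. It contains $e_1$, $u$ and $v$.

The set $U$ also contains a point $a_0$ with $T_{a_0}(q')=1/2$. Take $a_0=-\frac{11}4e_1$ if $q=q_1$, and $a_0=-\frac34e_1$ if $q=q_2$. Since $c(P,a_0)\le5/4$, inequality (8) gives $\pi(a_0,q)\ge2/15$.

For each of the two values of $q$, fix a path in $U$ from $a_0$ to $e_1$. The function $c(P,\cdot)$ has a positive minimum on this path. We can thus choose points $a_0,a_1,\dots,a_\ell=e_1$ on it with
$$|a_j-a_{j-1}|\le c(P,a_j)/2.$$
The number $\ell$ is bounded by an absolute constant. Since $|\omega-e_1|\le1/2$, the point $a_{\ell+1}=\omega\in\{u,v\}$ satisfies the same condition.

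By (8), each step loses a factor of at most $2$. Taking $r=1$ in (3), we conclude that
$$K(\nu,\omega)\ge\pi(\omega,q)\ge2^{-\ell}/15.\qquad∎$$

**Theorem 2.** There is an absolute constant $c_0>0$ with the following property. Let $d\ge2$, $k\ge7$, $n\ge k+2$ and $0<\rho<c_0(n-k-1)$. Consider three disjoint groups of sizes $4,\ n-k,\ k-4$ with weights $L,\ 1,\ 1/L$. For all sufficiently large $L$, no randomized strategyproof mechanism is $\rho$-approximate for wMGC.

More generally, let $p\in(1,\infty]$ and $0<\rho<c_0(n-k-1)^{1-1/p}$. For all sufficiently large $L$, this population has no $(\rho,p)$-good mechanism.

*Proof.* Let $c_0=\kappa_0/2$ and $N=n-k$. Suppose good mechanisms exist for arbitrarily large $L$. Proposition 1 gives a limit rule $\nu$ in Layout II with $|S|=N-1$.

When the crowd reports $r\omega$, Lemma 2 shows that its savings come only from the mass at $r\omega$. By (2), this mass is at most $\rho(N-1)^{1/p}r$. Summing over the two positions of the rival gives $K(\nu,\omega)\le2\rho(N-1)^{1/p}$. By Corollary 1 and Lemma 4,
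$$(1-2\sin\theta)^{N-2}(N-1)\,\kappa_0\le2\rho(N-1)^{1/p}.$$
Letting $\theta\to0$ gives a contradiction. ∎

### 4.2 Weighted Total Group Cost

If every agent of the test population forms her own group, wTGC equals the objective in Theorems 1 and 2. Both bounds therefore hold for wTGC. Group sizes can also play the role of the weights.

**Corollary 2.** Let $d\ge2$ and $m\ge k+2$. Suppose that either $k\ge4$ and $0<\rho<\frac12\sqrt{m-k}$, or $k\ge7$ and $0<\rho<c_0(m-k-1)$. For each of mtgc and magc, there is a population with $m$ disjoint groups for which no randomized strategyproof mechanism is $\rho$-approximate.

*Proof.* Take the corresponding test population with $m$ agents and a large integer $L$. In each case, we turn a strategyproof $\rho$-approximate mechanism into a $(\rho,\infty)$-good one, contradicting Theorem 1 or 2.

**Total Cost.** Replace agent $i$ by a group of $Lw_i$ agents who all submit her report. The induced mechanism is strategyproof by Observation 1. On these profiles, mtgc equals $L\max_iw_i\,c(Y,x_i)$, which gives (1).

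**Average Cost.** Put agent $i$ in a group of size $L/w_i$ whose other members always report $0$. The induced mechanism is strategyproof. The value of magc is at least $\frac1L\max_iw_i\,c(Y,x_i)$, with equality when $0\in Y$. This again gives (1). ∎

The same reduction applies to objectives that have no groups.

**Corollary 3.** Fix $d\ge2$, $k\ge4$ and $1<p<\infty$. The best approximation ratio of randomized strategyproof mechanisms for the unweighted $L_p$ cost tends to infinity with the number of agents.

*Proof.* Given $\rho>0$, choose $N$ with $\rho<\frac12N^{(1-1/p)/2}$. Let $L=M^{1/p}$, where $M$ is an integer large enough for Theorem 1 to apply. Replace each anchor, resident and scout by $M^2$, $M$ and $1$ agents, respectively, who submit her report. Add any number of agents who always report $0$.

The $L_p$ cost is then at least $L\,\|(w_i\,c(Y,x_i))_i\|_p$, with equality when $0\in Y$. A strategyproof $\rho$-approximate mechanism would induce a $(\rho,p)$-good one. So no such mechanism exists once the number of agents is large enough. ∎

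Condition (1) concerns each agent's expected cost separately. All our lower bounds therefore remain valid if the objective is applied to the vector of expected costs.

## 5 Conclusion and Discussion

In Euclidean spaces of dimension at least two, no randomized strategyproof mechanism approximates the maximum group effect within a constant when $k\ge4$. For fixed $k\ge7$, the worst-case ratio is at least linear in the number of agents for wMGC, and in the number of groups for mtgc and magc.

We do not prove matching upper bounds. With $m$ disjoint groups, however, a $\rho$-approximation for the social cost is a $\rho m$-approximation for mtgc. A lower bound for mtgc that is superlinear in $m$ would therefore also rule out a constant ratio for the social cost.

Our argument does not cover $k\le3$, the social cost, or the unweighted maximum cost. It also does not cover the line. There the rays $u$ and $v$ coincide, and the outer part of a crowd can take all of the probability as soon as the parts separate. It would be interesting to know whether the line admits a ratio depending only on $k$ for every $k$, and how large the weights in our planar instances must be.

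## A Omitted Proofs from Section 3

### A.1 Omitted Proof of Proposition 1

Take good mechanisms along a sequence $L_1,L_2,\dots\to\infty$. For a resident profile $x$, let $Y_x^L$ be the random outcome when all anchors and scouts report their homes. Define $\nu_x$ through the Riesz representation theorem by
$$\int g\,d\nu_x=\operatorname{LIM}_t\ \mathbb E\sum_{y\in Y_x^L}g(y),\qquad L=L_{\lceil-t\rceil},\quad g\in C_0(D).$$
All asymptotic notation below refers to $L\to\infty$ with the other quantities fixed.

**Total Mass.** Apply (1) to the set of homes of the anchors and scouts. Every agent's weighted expected cost is then at most $\rho\|x\|_p$.

Let $\mathcal E$ be the event that every anchor has a facility within distance $L^{-1/2}$ and every scout $j\ge1$ has one within distance $L^2/3$. By Markov's inequality, $\Pr[\mathcal E]=1-o(1)$. For large $L$, this event accounts for $k-1$ distinct facilities, none of which lies in a given compact subset of $D$. That subset therefore contains at most one facility on $\mathcal E$. Hence $\nu_x(D)\le1$.

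**Savings.** For any $z$ and $Y$,
$$0\le c(Y,z)-\Big(c(P,z)-\max_{y\in Y}T_z(y)\Big)\le\max_{o\in P}c(Y,o),$$
because the term in parentheses equals $c(Y\cup P,z)$. For $Y=Y_x^L$, the right side has expectation $o(1)$.

The function $T_z$ is $1$-Lipschitz, vanishes on $P$, and has bounded support. On $\mathcal E$, the sum and the maximum of $T_z$ over $Y_x^L$ thus differ by at most $|P|L^{-1/2}$ for large $L$. Outside $\mathcal E$, their difference is bounded. Consequently,
$$\sigma_x(z)=c(P,z)-\operatorname{LIM}_t\ \mathbb E\,c(Y_x^L,z). \tag{9}$$

**Condition (A1).** This follows from (9) and strategyproofness.

**Condition (A2).** Let $X$, $z$, $\varepsilon$ and $x$ be as in (A2). Move scouts $0,1,\dots,|X|-1$ to $z$, and let $Y'$ be the random outcome on this profile.

The set consisting of $P$, $X$ and the homes of the remaining $k-|P|-|X|$ scouts has $k$ points. Applying (1) to it shows that every weighted expected cost is at most $\rho\zeta$, where
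$$\zeta=N\varepsilon+k|z|/L.$$

Put $\Delta=\sum_{o\in P\cup X}c(Y',o)$. Every point of $P\cup X$ is reported by an agent of weight at least $1$, so $\mathbb E\Delta\le k\rho\zeta$. Let $\delta$ be half the minimum distance between distinct points of $P\cup X$. With probability at least $1-k\rho\zeta/\delta-o(1)$, we have $\Delta<\delta$ and every remaining scout has a facility within $L^2/3$ of her home.

On this event all $k$ facilities are accounted for. Since $c(X,z)\ge c(P,z)$, we then have $c(Y',z)\ge c(P,z)-\Delta$ for large $L$. Hence
$$\mathbb E\,c(Y',z)\ge c(P,z)-k\rho\zeta\big(1+c(P,z)/\delta\big)-o(1).$$

Now let the scouts at $z$ report their homes. By Observation 1, $\mathbb E\,c(Y_x^L,z)\ge\mathbb E\,c(Y',z)$. Together with (9), this gives
$$\sigma_x(z)\le k\rho N\big(1+c(P,z)/\delta\big)\,\varepsilon.$$

**Condition (A3).** Apply (1) to the set consisting of $P$, the homes of the scouts $j\ge1$, and $x_i$. Scout $0$ has weighted cost at most $1$ in Layout I and cost $0$ in Layout II. Resident $j$ has cost at most $|x_j|$, and cost $0$ if $x_j=x_i$. With (9), this proves both bounds on $c(P,x_i)-\sigma_x(x_i)$.

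For the mass bound in Layout I, fix a compact subset of $D$. If $\mathcal E$ occurs and this subset contains a facility, then scout $0$ has cost at least $L-O(1)$. Her expected cost is at most $L\rho\|x\|_p$. So this happens with probability at most $\rho\|x\|_p+o(1)$, which gives $\nu_x(D)\le\rho\|x\|_p$.

Finally, in Layout II, average $\nu$ over all permutations of the residents. The conditions already proved are linear and symmetric in the residents, so they are preserved. The averaged rule is permutation invariant. ∎
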